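# OPTIMAL ASYMPTOTIC DETECTION OF DATA INJECTION ATTACKS ON GOSSIP-BASED OPTIMIZATION FROM ONE AGENT'S ITERATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Insiders can steer the distributed projected gradient (DPG) method to any point. We determine what a local test can guarantee against arbitrary attack strategies when the method runs over randomized pairwise gossip, gradients are exact, and the limit is interior to the constraint set. First, we note that attackers who only change their own objective functions cannot be detected, and that with a constant mixing matrix one attacker can do far more harm unseen. Second, we prove that randomized gossip removes this extra power. We give a metric that an agent computes from its own iterates and gossip times in a single run, knowing the number of agents but not the graph. With probability one, any final state that passes the test is a stationary point of a problem in which the attackers merely chose their own objectives, within the gradient bound. The number of attackers is arbitrary, provided the trustworthy agents form a connected subgraph. The guarantee is asymptotic, and the constants in the test are very large.

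***Index Terms*—** Decentralized optimization, randomized gossip, data injection attack, Byzantine agents, attack detection.

## 1. INTRODUCTION

Gossip-based algorithms let a network minimize a sum of private functions through exchanges between neighbors [1–4]. Wu, Wai, Scaglione, Nedić and Leshem [5] showed that one insider can steer the distributed projected gradient (DPG) method to any target. Building on work for average consensus [6], they proposed a defense that leaves the algorithm untouched: each agent evaluates a metric on iterates that it sees anyway. Their metric compares initial and final values over many instances, so attackers who draw their initial values like everyone else defeat it. They left open whether such detection can be made resilient to Byzantine attackers. There is a natural limit here, since an attacker who follows the algorithm with a false objective cannot be exposed [7]. The most one can ask is that *no undetected attack achieves more than such a substitution*. For sums, this standard was called optimal security in [8], where it was met with cryptography and a trusted base station.

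We show that under randomized pairwise gossip this standard is met, in the limit of a long run, with no additional message. If gradients are bounded by $M$ and the final state $\boldsymbol x$ is interior to the constraint set, then either every trustworthy agent detects the attack, or

$$\Big\|\sum_{j\text{ trustworthy}}\nabla f_j(\boldsymbol x)\Big\|\le(\text{number of attackers})\cdot M .$$

No test can improve this bound. The agents know only $M$ and the network size $n$. The attackers may collude, know the entire past, and send different values to different neighbors. We require exact gradients, and a connected trustworthy subgraph whose links the attackers cannot suppress. The result settles what is detectable in this setting. It does not give a practical detection delay, and it does not localize the attackers.

Earlier defenses need more information or cover fewer attacks. The detectors in [9, 10] rely on statistical similarity among the trustworthy agents, and [11] evaluates the damage that stays hidden from given monitors. The protocol VALID [12] is the closest in purpose, but it adds a validation phase in which every agent broadcasts hashes of its messages. The observers in [13, 14] handle arbitrary attacks on linear consensus, where the weight matrix is known and there are no private gradients. Three ideas in our proof have precedents: exposing an attacker through randomness that it cannot foresee [15], inferring the size of a network from the rank of observed trajectories [16], and escaping from subvarieties by words of bounded length [17]. The difficulty here is that the observer knows neither the graph, nor the gossip schedule of the other agents, nor their gradients.

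## 2. DISTRIBUTED PROJECTED GRADIENT

The agents $V=\{1,\dots,n\}$ wish to solve

$$\min_{\boldsymbol\theta\in\mathcal C}\ \textstyle\sum_{j=1}^n f_j(\boldsymbol\theta),\tag{1}$$

where $\mathcal C\subseteq\mathbb R^d$ is closed and convex, and only agent $j$ knows $f_j$. Starting in $\mathcal C$, the DPG method [2] iterates

$$\bar{\boldsymbol\theta}_i(t)=\textstyle\sum_jW_{ij}(t)\boldsymbol\theta_j(t),\qquad \boldsymbol\theta_i(t+1)=\mathcal P_{\mathcal C}\big(\bar{\boldsymbol\theta}_i(t)-\gamma(t)\nabla f_i(\bar{\boldsymbol\theta}_i(t))\big).\tag{2}$$

In *pairwise gossip* [3], at most one link $e(t)$ is active at time $t$, and $\boldsymbol W(t)=\boldsymbol W_{e(t)}$. The matrix $\boldsymbol W_e$ replaces the two coordinates in $e$ by their average and leaves the others unchanged. If no link is active, it is the identity. We assume:

**H1.** *Each $f_j$ is continuously differentiable, with a bounded gradient on $\mathcal C$.*

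**H2.** *The step sizes are positive, $\gamma(t)\to0$, $\sum_t\gamma(t)=\infty$ and $\gamma(t+1)/\gamma(t)\to1$.*

Convergence of DPG under random gossip is studied in [4]. For a comparison with constant mixing, we use the following special case of [2].

**Fact 1.** *Let $\mathcal C$ be compact, let the $f_j$ be convex with bounded gradients, and let (1) have a unique minimizer. Suppose that $\boldsymbol W(t)$ is a constant doubly stochastic matrix with positive diagonal and a connected undirected graph, that $\sum_t\gamma(t)=\infty$ and that $\sum_t\gamma^2(t)<\infty$. Then every $\boldsymbol\theta_i(t)$ converges to the minimizer.*

## 3. ARBITRARY COORDINATED ATTACKS ON DPG

Let $A\subset V$ be the attackers, let $N=V\setminus A$ be the trustworthy agents, and put $F:=\sum_{j\in N}f_j$. Trustworthy agents apply (2) to whatever they receive. Attackers may send any points of $\mathcal C$. Let $\mathcal F_t$ denote the history of the network up to and including the exchange at time $t$.

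**H3.** *The network uses pairwise gossip and $|N|\ge2$. There are a connected graph $\Gamma$ on $N$ and $p>0$ such that $\mathrm P(e(t+1)=e\mid\mathcal F_t)\ge p$ for all $t$ and all edges $e$ of $\Gamma$.*

The i.i.d. gossip simulated in [5] satisfies H3 when the trustworthy subgraph is connected and the attackers cannot foresee the schedule. Subject to H3, the attackers may even influence the schedule. The agents need not know $\Gamma$ or $p$.

We first record two undetectable attacks. One is the substitution attack of [7].

**Proposition 1.** *Let the $f_j$, $j\in N$, be convex with $\|\nabla f_j\|\le M$ on $\mathcal C$, let $F$ be strictly convex, and let $A\ne\emptyset$. Suppose that $\boldsymbol x\in\mathcal C$ satisfies*

$$\|\nabla F(\boldsymbol x)\|\le|A|M.\tag{3}$$

*Then the attackers can make the whole run coincide with an attack-free run of a convex instance whose gradients are bounded by $M$ and whose unique minimizer is $\boldsymbol x$.*

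Thus, whenever DPG solves that instance, the attackers reach $\boldsymbol x$ unseen, even by an observer of all messages. With constant mixing in place of H3, they can go well beyond (3) against agents who do not know the graph.

**Proposition 2.** *Let $n\ge6$, let $\mathcal C$ and $\gamma$ be as in Fact 1, and let $f$ be strictly convex with $\|\nabla f\|\le M$ on $\mathcal C$. There is a network with constant $\boldsymbol W$, one attacker, and connected trustworthy agents sharing the objective $f$ and an initial value, in which the following holds. The attacker can steer them to any $\boldsymbol x\in\mathcal C$, while each sees the same weights, iterates and messages as in some attack-free run of $n$ agents with convex objectives and gradients bounded by $M$.*

Both proofs are in Appendix 5.5. In Proposition 2, one attacker cancels the gradients of $n-1$ agents.

### 3.1. Detecting the Attack

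Over a short window late in a run, the gradients are nearly constant. After division by the step size, (2) then resembles a *drift system*

$$\boldsymbol y(s)=\boldsymbol W_{e_s}\big(\boldsymbol y(s-1)+\boldsymbol a\big),\qquad s=1,2,\dots\tag{4}$$

Such a system is specified by initial states $\boldsymbol y_j(0)$, constant *drifts* $\boldsymbol a_j$, and a *word* $\sigma=(e_1,e_2,\dots)$. Each letter of the word is a pair of agents or a blank. We call agent 1 of the system the *observer*. The *flags* record for which $s$ we have $1\in e_s$, and the *trace* is the sequence $\boldsymbol\xi_s=\boldsymbol y_1(s)-\boldsymbol y_1(0)$.

Agent $i$ asks how large the drifts must be for a network at equilibrium to explain its next $L$ iterates. It computes

$$\mathcal D^i(t):=\inf\Big\{\max_j\|\boldsymbol a_j\|+\lambda\max_{1\le s\le L}\Big\|\frac{\bar{\boldsymbol\theta}_i(t+s)-\bar{\boldsymbol\theta}_i(t)}{\gamma(t)}-\boldsymbol\xi_s\Big\|\Big\}.\tag{5}$$

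The infimum is over all drift systems with $n$ agents and $\sum_j\boldsymbol a_j=\boldsymbol0$ whose flags match the gossip times of agent $i$ in the window. It is the least value of finitely many convex programs.

**Detection Task.** Call the run *settled at $i$* if $\boldsymbol\theta_i(t+1)-\boldsymbol\theta_i(t)\to\boldsymbol0$ and $\boldsymbol\theta_i(t)$ eventually stays in a compact subset of the interior of $\mathcal C$. Convergence to an interior point implies this. Agent $i$ *accepts* the run if it is settled at $i$ and

$$\limsup_{t\to\infty}\mathcal D^i(t)\le M.\tag{6}$$

To see why this can work, note that occasionally only trustworthy links are active for $L$ steps. The trustworthy agents then drift together at speed $\|\nabla F\|/|N|$, and the attackers cannot intervene. In a network at equilibrium, a group of $k$ agents can sustain a speed of at most $(n-k)M/k$. A high speed can therefore be explained only by a small group. However, we show that some schedules produce a trace that no group of fewer than $|N|$ agents can imitate.

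**Theorem 1.** *For every $n\ge2$ there are $L$ and $\lambda$, depending only on $n$, such that under H1–H3 the following hold almost surely for every $i\in N$.*

*(a) If $A=\emptyset$ and $\boldsymbol\theta_i(t)$ converges to an interior point $\boldsymbol x$ of $\mathcal C$, then*

$$\limsup_{t\to\infty}\mathcal D^i(t)\le\max_j\|\nabla f_j(\boldsymbol x)\|.$$

*(b) If $A\ne\emptyset$ and the run is settled at $i$, then $\boldsymbol\theta_j(t)-\boldsymbol\theta_i(t)\to\boldsymbol0$ for all $j\in N$. Moreover, the maximum of $F$ over the limit points of $\boldsymbol\theta_i(t)$ is attained at a limit point $\boldsymbol x$ with*

$$\|\nabla F(\boldsymbol x)\|\le|A|\,\limsup_{t\to\infty}\mathcal D^i(t).\tag{7}$$

The proof is in Appendix 5.1. If gradients are bounded by $M$, part (a) says that attack-free runs with an interior limit are accepted. By part (b), if even one trustworthy agent accepts a convergent run, its final state satisfies (3). Proposition 1 shows that this is the best possible guarantee. We also observe:

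1) Convexity is not needed. If $F/|N|$ is $\alpha$-strongly convex, an accepted final state lies within $|A|M/(\alpha|N|)$ of the minimizer of $F$ over $\mathcal C$.
2) Preventing convergence does not help the attackers, since (7) holds at a worst limit point.
3) If only an upper bound $\bar n\ge n$ is known, it can be used in (5), and $|A|$ in (7) becomes $\bar n-|N|$.
4) If $\max_j\|\boldsymbol a_j\|$ in (5) is replaced by the root mean square, then (a) holds with the root mean square of the gradients, and $|A|$ in (7) becomes $\sqrt{|A||N|}$.

**Localization Task.** Localization cannot be guaranteed at this level of generality. Suppose that an attacker injects data through its only neighbor, a second attacker who follows (2) faithfully. The trustworthy agents see exactly what they would see if that second agent were trustworthy. None of them can safely accuse a neighbor.

## 4. CONCLUSIONS

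Under H1–H3, and for interior limits, the iterates of any one trustworthy agent suffice to confine arbitrary attackers to the bound (3) that false objectives already attain. With constant mixing this fails. This answers the detection part of the Byzantine resilience question in [5], in an asymptotic sense.

The result has three limitations. The constants $L$ and $\lambda$ are enormous: one ingredient of $L$ is already bounded only by $n^{O(n^3)}$, and the proof waits for schedules whose probability may be as small as $p^L$. Gradients are assumed exact. Limits on the boundary of $\mathcal C$ are not covered. Finding the smallest detection delay at the optimal threshold, and handling noise and active constraints, remain open.

## 5. APPENDIX

In the lemmas below, drift systems are scalar and are written $(y,a,\sigma)$, where $y$ is the initial state. For a vector $a$, let $\operatorname{avg}(a)$ be the mean of its entries, $\operatorname{top}_m(a)$ the mean of its $m$ largest entries, and $\operatorname{sp}(a)=\max_ja_j-\min_ja_j$. Put

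$$\nu(y,a):=\operatorname{sp}(y)+\operatorname{sp}(a).$$

For a fixed word, the trace is linear in $(y,a)$. Adding a constant to $y$ does not change it, and adding a constant $c$ to $a$ adds $cs$ to $\xi_s$.

Given a connected graph on $m\ge2$ agents, fix a spanning tree rooted at the observer. List its vertices as $w_1=1,w_2,\dots,w_m$, with parents before children. The *reading word* $\rho$ makes one pass for each $k=2,\dots,m$, activating in order the edges of the tree path from $w_k$ to $1$. Its length $\ell$ is less than $m^2$, and

$$\text{if } a=0 \text{ and the trace of } (y,0,\rho) \text{ vanishes, then } y \text{ is constant.}\tag{8}$$

Indeed, normalize $y_1=0$ and suppose that $y$ vanishes at $w_1,\dots,w_{k-1}$. The passes before that of $w_k$ change nothing. The pass of $w_k$ leaves the observer with a positive multiple of $y_{w_k}$, so $y_{w_k}=0$.

### 5.1. Proof of Theorem 1

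We use the following deterministic lemma, proved in Appendix 5.2.

**Lemma 1.** *For every $n\ge2$ there are $L$ and $K$ with the following property. Let $\Gamma$ be a connected graph on $\{1,\dots,m\}$, $2\le m\le n$, and let $y,a\in\mathbb R^m$. There is a word $\sigma$ of $L$ edges of $\Gamma$ such that every $n$-agent system $(y',a',\sigma')$ with the same flags satisfies*

$$\nu(y,a)\le Kr\qquad\text{or}\qquad\operatorname{avg}(a)\le\operatorname{top}_m(a')+Kr,\tag{9}$$

*where $r=\max_{s\le L}|\xi_s-\xi'_s|$ is the distance between the two traces.*

Take this $L$, and let $\lambda=nK$ and $m=|N|$. Agent $i$ plays the role of the observer.

We also use a consequence of H3. Let $E_t\in\mathcal F_t$, and let $\sigma_t$ be an $\mathcal F_t$-measurable word of $h$ edges of $\Gamma$, with $h$ fixed. Then, almost surely:

(∗) If $E_t$ occurs infinitely often, then infinitely often $E_t$ occurs and the next $h$ active links spell $\sigma_t$.

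This follows from Lévy's conditional Borel–Cantelli lemma [19, §12.15], applied to each residue class of $t$ modulo $h$, because the word has conditional probability at least $p^h$. We apply (∗) countably many times and discard the null sets. From now on, the run is settled at $i$.

*Step 1: agreement.* By H1, $\boldsymbol\theta_j(t+1)-\bar{\boldsymbol\theta}_j(t)=O(\gamma(t))$ for $j\in N$. In particular, the increments of $\bar{\boldsymbol\theta}_i(t)$ tend to zero. Suppose that $\max_{j,l\in N}\|\bar{\boldsymbol\theta}_j(t)-\bar{\boldsymbol\theta}_l(t)\|\ge\delta$ infinitely often, for a rational $\delta>0$. By (∗), the reading word follows infinitely many of these times. By (8), applied to each coordinate, $\bar{\boldsymbol\theta}_i$ then moves by at least $c\delta-o(1)$ within $\ell$ steps, for a constant $c>0$. This is a contradiction.

So the trustworthy agents agree asymptotically. They eventually stay in a compact subset of the interior of $\mathcal C$, where the gradients are uniformly continuous, and their projections are eventually inactive. For large $t$, their average $\boldsymbol w(t)=\frac1m\sum_{j\in N}\bar{\boldsymbol\theta}_j(t)$ obeys

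$$m\big(\boldsymbol w(t+1)-\boldsymbol w(t)\big)=-\gamma(t)\big(\nabla F(\boldsymbol w(t))+o(1)\big)+\boldsymbol\iota(t),\tag{10}$$

where $\boldsymbol\iota(t):=\sum_{j\in N}(\bar{\boldsymbol\theta}_j(t+1)-\boldsymbol\theta_j(t+1))$ is the amount injected by the attackers.

Consider a window $t+1,\dots,t+L$ in which no attacker is active. Compare $\bar{\boldsymbol\theta}_j(t+s)/\gamma(t)$, $j\in N$, with the drift system that has the same initial state and word, and drifts $-\nabla f_j(\bar{\boldsymbol\theta}_j(t))$. By H2 and uniform continuity, each step adds an error $o(1)$. Averaging does not increase the largest error. Hence

$$\big(\bar{\boldsymbol\theta}_i(t+s)-\bar{\boldsymbol\theta}_i(t)\big)/\gamma(t)=\boldsymbol\xi_s+o(1),\qquad s\le L,\tag{11}$$

however large the rescaled initial state is.

*Step 2: part (a).* Here $\boldsymbol\iota=\boldsymbol0$. Since $\boldsymbol w(t)\to\boldsymbol x$ and $\sum_t\gamma(t)=\infty$, (10) forces $\sum_j\nabla f_j(\boldsymbol x)=\boldsymbol0$. The drifts $-\nabla f_j(\boldsymbol x)$ are therefore admissible in (5). With the true word and initial state, their residual is $o(1)$ by (11). This proves (a).

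For part (b), put $R:=|A|\limsup_t\mathcal D^i(t)$. We may assume $R<\infty$.

*Step 3: a fast drift rules out large disagreement.* Let $\mathcal U$ be a countable dense set of unit vectors. For $\boldsymbol u\in\mathcal U$ and $j\in N$, define

$$y^t_j=\langle\boldsymbol u,\bar{\boldsymbol\theta}_j(t)\rangle/\gamma(t),\qquad a^t_j=-\langle\boldsymbol u,\nabla f_j(\bar{\boldsymbol\theta}_j(t))\rangle .$$

We claim that for every rational $\delta>R/m$ and all large $t$,

$$\operatorname{avg}(a^t)\ge\delta\ \Longrightarrow\ \nu(y^t,a^t)<\delta.\tag{12}$$

Let $E_t$ be the event that both quantities are at least $\delta$. Let $\sigma_t$ be the first word, in a fixed order, that satisfies Lemma 1 for $(y^t,a^t)$. This choice is measurable, since each word works on a closed set of pairs. If (12) fails infinitely often, then by (∗) there are infinitely many $t$ at which $E_t$ occurs and $\sigma_t$ follows.

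At such a time, take any system admissible in (5), with largest drift norm $M'$ and residual $r'$, and project it on $\boldsymbol u$. Its scalar drifts $a'$ sum to zero, so

$$m\operatorname{top}_m(a')\le(n-m)M'=|A|M'.\tag{13}$$

By (11), its trace is within $r'+o(1)$ of that of $(y^t,a^t,\sigma_t)$, and the $o(1)$ does not depend on the system. Either alternative in (9) gives

$$m\delta\le|A|M'+mKr'+o(1)\le|A|(M'+\lambda r')+o(1).$$

Taking the infimum over systems and letting $t\to\infty$ yields $m\delta\le R$. This contradiction proves (12).

*Step 4: descent.* Consider a subsequence along which $\boldsymbol w(t)\to\boldsymbol x$, and suppose that $\boldsymbol v:=\nabla F(\boldsymbol x)$ has $\|\boldsymbol v\|>R$. Take $\boldsymbol u\in\mathcal U$ and a rational $\delta$ with $R<m\delta<-\langle\boldsymbol u,\boldsymbol v\rangle$. For large $t$ in the subsequence, (12) gives $\nu<\delta$ at both $t$ and $t+1$.

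The injection $\boldsymbol\iota(t)$ vanishes unless $e(t+1)$ joins some $j\in N$ to an attacker. In that case, any other $l\in N$ is unaffected by the exchange, so

$$\langle\boldsymbol u,\boldsymbol\iota(t)\rangle=\gamma(t+1)\big(y^{t+1}_j-y^{t+1}_l\big)-\gamma(t)\big(y^t_j-y^t_l+a^t_j-a^t_l\big).$$

Thus $|\langle\boldsymbol u,\boldsymbol\iota(t)\rangle|\le(2+o(1))\delta\gamma(t)$. Letting $\delta\downarrow R/m$, we get along the subsequence

$$\limsup|\langle\boldsymbol u,\boldsymbol\iota(t)\rangle|/\gamma(t)\le2R/m\le R .$$

This holds for every $\boldsymbol u\in\mathcal U$ with $-\langle\boldsymbol u,\boldsymbol v\rangle>R$. These vectors span $\mathbb R^d$, so $\boldsymbol\iota(t)=O(\gamma(t))$ along the subsequence. By density, the bound extends to $\boldsymbol u=-\boldsymbol v/\|\boldsymbol v\|$. Now (10) gives, along the subsequence,

$$\limsup\frac{F(\boldsymbol w(t+1))-F(\boldsymbol w(t))}{\gamma(t)}\le-\frac{\|\boldsymbol v\|(\|\boldsymbol v\|-R)}{m}<0.\tag{14}$$

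*Step 5: conclusion.* The sequences $\boldsymbol w(t)$ and $\boldsymbol\theta_i(t)$ have the same compact set of limit points. Let $F^+$ be the maximum of $F$ on this set, and suppose that $\|\nabla F\|>R$ at every maximizer. Then there is $\eta>0$ such that, for all large $t$,

$$F(\boldsymbol w(t))\ge F^+-\eta\ \Longrightarrow\ F(\boldsymbol w(t+1))\le F(\boldsymbol w(t))-\eta\gamma(t).$$

Otherwise, violations with $\eta\to0$ and $t\to\infty$ would have a subsequence converging to a maximizer, contrary to (14).

Since $\sum_t\gamma(t)=\infty$, the bounded sequence $F(\boldsymbol w(t))$ falls below $F^+-\eta$ infinitely often. It can increase only from below that level, and its increments tend to zero. Hence its limit superior is at most $F^+-\eta$, a contradiction. This proves (b). ∎

For observations 3 and 4 in Section 3.1, only (13) changes in the proof of (b). Its right side becomes $(\bar n-m)M'$ in the first case, and $\sqrt{m(n-m)}\,M'$ in the second, by Cauchy–Schwarz. For part (a) with $\bar n$, add agents that have zero drift and never gossip.

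### 5.2. Proof of Lemma 1

The first ingredient, proved in Appendix 5.3, says that a trace can certify the size of a group.

**Lemma 2.** *For every $m\ge3$ there is $B_m=m^{O(m^3)}$ with the following property. If $\Gamma$ is a connected graph on $\{1,\dots,m\}$ and $\nu(y,a)>0$, there is a word of at most $B_m$ edges of $\Gamma$ such that*

*(i) its letters connect all $m$ agents;*

*(ii) its final state $y^+$ satisfies $\nu(y^+,a)>0$;*

*(iii) no drift system with fewer than $m$ agents has the same flags and trace.*

Let $B=2\max_{3\le m\le n}B_m$, or $B=1$ if $n=2$. Call a word *$m$-wide* if every $B$ consecutive letters form a graph in which the observer's component has at least $m$ agents. The second ingredient, proved in Appendix 5.4, bounds the speed of such a group.

**Lemma 3.** *For a drift system with an infinite $m$-wide word, $\sum_{s=1}^Sy_1(s)\le\operatorname{top}_m(a)S^2/2+O(S)$ as $S\to\infty$.*

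*Wide explanations.* Consider pairs $(\sigma,\sigma')$ of $m$-wide words of equal length, on $m$ and $n$ agents respectively. Ordered by extension, they form a finitely branching tree. Let $Z(\sigma,\sigma')$ be the linear space of all $(y,a,y',a')$ for which the two traces agree. Call the pair *good* if

$$\operatorname{avg}(a)\le\operatorname{top}_m(a')\quad\text{throughout }Z(\sigma,\sigma').\tag{15}$$

Extending a pair can only shrink $Z$, so extensions of a good pair are good.

Suppose that pairs of every length fail to be good. By König's lemma, there is an infinite branch of such pairs. The spaces $Z$ along it decrease, so they are constant after some finite depth. For any point of this final space, the traces agree forever. Apply Lemma 3 to $(y',a')$ and to $(-y,-a)$, noting that $\operatorname{top}_m=\operatorname{avg}$ on $\mathbb R^m$. This gives

$$\operatorname{avg}(a)S^2/2-O(S)\le\textstyle\sum_{s\le S}\xi_s\le\operatorname{top}_m(a')S^2/2+O(S).$$

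So (15) holds at that depth, a contradiction. Hence there is $L$ such that, for all $2\le m\le n$, every pair of length $L$ is good.

For such a pair, $Z$ is the kernel of the linear map $(y,a,y',a')\mapsto\xi-\xi'$. A point whose traces are at distance $r$ therefore lies within $O(r)$ of $Z$. The function $\operatorname{avg}(a)-\operatorname{top}_m(a')$ is Lipschitz, and there are finitely many pairs. So there is $K_1$ such that, whenever both words are $m$-wide of length $L$,

$$\operatorname{avg}(a)\le\operatorname{top}_m(a')+K_1r.\tag{16}$$

*Other explanations.* If $m=2$, let $\sigma$ repeat the only edge. Every word with the same flags is $2$-wide, so (16) suffices. Let $m\ge3$.

For an $n$-agent word $\sigma'$ of length $L$, let $\mathcal T_{\sigma'}\subseteq\mathbb R^L$ be the linear space of its traces over all $(y',a')$. It contains the sequence $(1,2,\dots,L)$. For an $m$-wide word $\sigma$ of $L$ edges of $\Gamma$, let $\phi_\sigma(y,a)$ be the least of the following numbers: $\nu(y,a)$, and the sup-norm distances from the trace of $(y,a,\sigma)$ to the spaces $\mathcal T_{\sigma'}$, where $\sigma'$ has the same flags and is not $m$-wide. The function $\phi=\max_\sigma\phi_\sigma$ is continuous, positively homogeneous, and unchanged by adding constants to $y$ or $a$.

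We claim that $\phi>0$ whenever $\nu>0$. By (ii), we can apply Lemma 2 repeatedly, each time from the state just reached. Concatenate the resulting words, and let $\sigma$ be the first $L$ letters. Any $B$ consecutive letters contain a complete word from Lemma 2, so $\sigma$ is $m$-wide by (i).

Suppose that $(y',a',\sigma')$ has the same flags and trace. Restrict it to the steps of one complete word, and to the observer's component during those steps, replacing letters outside the component by blanks. This is a drift system that reproduces the flags and trace of that word. By (iii), it has at least $m$ agents. Thus $\sigma'$ is $m$-wide, which proves the claim.

The set $\{\nu=1\}$ is compact modulo constants, and there are finitely many graphs $\Gamma$. Hence $\phi\ge\kappa\nu$ for some $\kappa>0$ that depends only on $n$. Given $(y,a)$, choose $\sigma$ attaining the maximum in $\phi$. If $\sigma'$ is not $m$-wide, then $r\ge\kappa\nu(y,a)$. Otherwise (16) holds. This proves (9) with $K=\max\{K_1,1/\kappa\}$. ∎

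### 5.3. Proof of Lemma 2

We consider states modulo constants, and identify them with vectors whose entries sum to zero. A letter $e$ then acts by $T_e(y)=\boldsymbol W_e(y+a^\circ)$, where $a^\circ=a-\operatorname{avg}(a)\mathbf1$. After the letter $e=\{u,v\}$, the state lies in

$$X_e:=\{y:\ \textstyle\sum_jy_j=0,\ y_u=y_v\},\qquad\dim X_e=m-2.$$

Let $\chi_j$ be the $j$th unit vector. The vectors $c_{e,z}:=\chi_u+\chi_v-2\chi_z$, $z\notin e$, form a basis of $X_e$, and no two of them are orthogonal.

Let $e'=\{v,w\}$ be an edge with $w\notin e$. Then $X_e$ is the orthogonal sum of $X_e\cap X_{e'}$ and $\mathbb Rc_{e,w}$. The matrix $\boldsymbol W_{e'}$ fixes the first summand pointwise and sends $c_{e,w}$ to $-\frac12c_{e',u}$. Hence $T_{e'}$ is an affine bijection from $X_e$ to $X_{e'}$, and

$$\boldsymbol W_e\boldsymbol W_{e'}=I-\tfrac34\Pi\quad\text{on }X_e,\tag{17}$$

where $\Pi$ is the orthogonal projection on $c_{e,w}$. It follows that the coefficients of the affine map $(T_eT_{e'})^k$ on $X_e$ are linear combinations of $1$, $k$ and $4^{-k}$. The same is true for $e'=e$.

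*Step 1: the reachable states span $X_e$.* A *template* is a word that may contain *loops*. A loop follows a letter $e$ and has the form $(e'e)^k$, where $e'$ is equal or adjacent to $e$ and $k\ge0$ is a free exponent. For a template ending in $e$, let $Y\subseteq X_e$ be the affine hull of its final states over all exponents.

Appending an adjacent edge preserves $\dim Y$. Appending a loop replaces $Y$ by the affine hull of $\bigcup_k(T_eT_{e'})^kY$. This increases the dimension unless $T_eT_{e'}Y\subseteq Y$.

We first obtain $\dim Y=1$. Since $m\ge3$, there are two distinct edges, and the kernels of their matrices meet only in $0$. If $a^\circ\ne0$, choose $e$ with $\boldsymbol W_ea^\circ\ne0$ and use the template $e(ee)^k$. If $a^\circ=0$, then $y\ne0$, and we start with an edge $e$ such that $\boldsymbol W_ey\neq0$. Take a nearest vertex whose value then differs from the common value on $e$, and a shortest path from $e$ to it. Append all edges of this path except the last, which leaves the state unchanged. By (17), a loop with the last edge produces a line.

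Next suppose that the direction space $U$ of $Y$ satisfies $0\ne U\ne X_e$. For $z\notin e$, let $e_1,\dots,e_q$ be a shortest path from $e_0=e$ to $z$. For $1\le h\le q$, consider appending $e_1,\dots,e_{h-1}$ and then the loop $(e_he_{h-1})^k$. We claim that one of these extensions, for some $z$, increases the dimension.

Suppose not, and write $e=\{u,v\}$ and $e_1=\{v,w\}$. By (17), $\Pi U\subseteq U$, so $c_{e,w}$ lies in $U$ or is orthogonal to $U$. Let $\tau$ swap the coordinates $u$ and $w$. It fixes $X_e\cap X_{e_1}$ pointwise and sends $c_{e,w}$ to $c_{e_1,u}$. In both cases, therefore, $\boldsymbol W_{e_1}U=\tau U$. If $z\ne w$, we also have $\tau c_{e,z}=c_{e_1,z}$.

Repeat this argument along the path. After $q-1$ letters, the direction space is $\pi U$, for a coordinate permutation $\pi$ with $\pi c_{e,z}=c_{e_{q-1},z}$. The last loop shows that this vector lies in $\pi U$ or is orthogonal to it. So every $c_{e,z}$ lies in $U$ or is orthogonal to $U$. These vectors span $X_e$ and no two are orthogonal, so $U=0$ or $U=X_e$. This contradiction proves the claim.

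After at most $m-2$ loops we have $Y=X_e$. We then append adjacent edges until the template ends in $e_*:=\{w_1,w_2\}$, an edge that contains the observer. Now $Y=X_{e_*}$, and there are at most $m^2$ letters outside loops.

*Step 2: avoiding subspaces.* We show that, given $J\ge1$ proper affine subspaces of $X_{e_*}$, some word of length at most $5m^2J$ ends in $e_*$ with a state outside all of them.

Each subspace lies in the zero set of a nonconstant affine function. Evaluate this function at the final state of the template. The result is a function of the exponents, and it is not identically zero because $Y=X_{e_*}$. In each exponent separately, it is a linear combination of $1$, $k$ and $4^{-k}$. A nonzero combination of this kind has at most two real zeros, since it is affine, strictly convex or strictly concave.

By induction on the number of exponents, as in the Schwartz–Zippel lemma [18], the function vanishes for at most a fraction $2(m-2)/(2mJ)<1/J$ of the choices of exponents in $\{0,\dots,2mJ-1\}$. So one choice avoids all $J$ subspaces. Its length is at most $m^2+4m^2J$.

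*Step 3: each imitation imposes a linear equation.* Suppose that the letter $e_*$ leads to a state $\tilde y\in X_{e_*}$, and that the reading word $\rho$ follows. The trace during $\rho$ is $\Phi\tilde y+\psi$, where $\psi$ depends only on $a$. By (8), $\Phi$ has rank $m-2$ on $X_{e_*}$.

Consider a rival system with $m-1$ agents and drifts $a'$. Smaller systems are covered by adding agents that never gossip. Let $\omega$ be its word during these $\ell+1$ steps. There are at most $m^{2m^2}$ possibilities for $\omega$. If the flags agree, the first letter of $\omega$ contains the observer. After that letter, the rival's state $\tilde y'$ lies, modulo constants, in a space of dimension $m-3$. Its trace during the remaining steps is thus $\Phi_\omega\tilde y'+\Psi_\omega a'$, where both maps are linear and $\Phi_\omega$ has rank at most $m-3$.

Choose $h_\omega\in\mathbb R^\ell$ orthogonal to the range of $\Phi_\omega$ but not to that of $\Phi$. Equality of the traces implies

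$$\alpha_\omega(\tilde y):=\langle h_\omega,\Phi\tilde y+\psi\rangle=\langle h_\omega,\Psi_\omega a'\rangle=:\beta_\omega(a').\tag{18}$$

Here $\alpha_\omega$ is a nonconstant affine function on $X_{e_*}$, and $\beta_\omega$ is a linear form on $\mathbb R^{m-1}$.

We also note that the states in $X_{e_*}$ that $\rho$ sends to a constant vector lie in a proper affine subspace. Indeed, the class of $\chi_{w_m}$ lies in $X_{e_*}$. The linear part of $\rho$ sends $\chi_{w_m}$ to a vector with sum $1$ and an entry $1/2$, which is not constant when $m\ge3$.

*Step 4: making the equations inconsistent.* Our word has $m$ rounds. Round $q$ uses Step 2 to reach a state $\tilde y^q\in X_{e_*}$, and then applies $\rho$. We require two things of $\tilde y^q$.

First, $\rho$ must not send it to a constant vector. This keeps $\nu>0$, so the next round can be built and (ii) holds.

Second, consider any $(\omega_1,\dots,\omega_q)$ such that $\beta_{\omega_1},\dots,\beta_{\omega_{q-1}}$ are linearly independent and $\beta_{\omega_q}=\sum_{h<q}b_h\beta_{\omega_h}$. For each such tuple, we require

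$$\alpha_{\omega_q}(\tilde y^q)\ne\textstyle\sum_{h<q}b_h\,\alpha_{\omega_h}(\tilde y^h).\tag{19}$$

These conditions exclude at most $m^{2m^3}+1$ proper affine subspaces. Step 2 therefore applies, and the total length is $m^{O(m^3)}$. Property (i) holds because $\rho$ contains a spanning tree.

Suppose that a rival reproduces the flags and the whole trace, using the words $\omega_1,\dots,\omega_m$ at the $m$ readings. The $m$ forms $\beta_{\omega_q}$ on $\mathbb R^{m-1}$ are linearly dependent. At the first index $q$ where a dependence appears, the equations (18) contradict (19). This proves (iii). ∎

### 5.4. Proof of Lemma 3

Let the system have $k$ agents. Let $g_s$ be the absolute difference of the two values averaged at step $s$, with $g_s=0$ for a blank, and put $Q(y)=\sum_{j<l}|y_j-y_l|$. Adding the drift raises $Q$ by at most $Q(a)$. Averaging lowers it by at least $g_s$: the term of the active pair vanishes, and the sum of the distances from this pair to any third agent does not increase. Therefore

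$$\textstyle\sum_{s\le S}g_s\le Q(y(0))+S\,Q(a)=O(S).\tag{20}$$

The function $\operatorname{top}_m$ is sublinear and invariant under permutations, so averaging does not increase it. Hence $\operatorname{top}_m(y(s))\le\operatorname{top}_m(y(0))+s\operatorname{top}_m(a)$.

Put $G_s=\sum_{q=s+1}^{s+B}(g_q+\|a\|_\infty)$. During steps $s+1,\dots,s+B$, each value stays within $G_s$ of its value at time $s$. If $u$ and $v$ are paired during these steps, it follows that $|y_u(s)-y_v(s)|\le3G_s$. Since the word is $m$-wide, at least $m$ agents have $y_j(s)\ge y_1(s)-3kG_s$. Thus

$$y_1(s)\le\operatorname{top}_m(y(s))+3kG_s\le\operatorname{top}_m(y(0))+s\operatorname{top}_m(a)+3kG_s .$$

By (20), $\sum_{s\le S}G_s=O(S)$. Summing over $s\le S$ proves the lemma. ∎

### 5.5. Proof of Propositions 1 and 2

For Proposition 1, let each attacker follow (2) with the objective $-\langle\nabla F(\boldsymbol x),\boldsymbol\theta\rangle/|A|$. By (3), its gradient has norm at most $M$. The total objective is strictly convex, and its gradient vanishes at $\boldsymbol x$.

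For Proposition 2, place the trustworthy agents on a cycle and join the attacker to all of them. Compare this with an attack-free network in which a hub is joined to all $n-1$ other agents, three of which also form a triangle. In both networks, give every link the weight $1/n$ and put the remaining weight on the diagonal.

In the second network, give the triangle agents the objective $f$ and the common initial value. Give each of the other $n-3$ agents the objective $-3\langle\nabla f(\boldsymbol x),\boldsymbol\theta\rangle/(n-3)$, whose gradient has norm at most $M$ because $n\ge6$. The unique minimizer is $\boldsymbol x$, so this run converges to $\boldsymbol x$ by Fact 1. By symmetry, the three triangle agents always agree.

The attacker simulates this run and sends the hub's iterates to everyone. By induction on $t$, each agent on the cycle has the same iterates and receives the same messages as a triangle agent. ∎
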